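# Saddles and Maxima as Attractors in Hierarchical Federated Learning: Sharp Curvature Thresholds for Star and Ring Topologies

Claude

*Autonomous unpublished manuscript*

## Abstract

Each tier of a hierarchical federated learning (HFL) system either averages models (star) or passes one model along (ring). The four resulting topologies have been compared by how quickly they reach stationary points. We ask which stationary points can attract them. For exact gradients and a constant learning rate, we bound the negative curvature of every stable limit. At stationary points shared by the clients, we give matching examples in terms of all architectural parameters and both levels of Hessian heterogeneity. At such points:

1. Star-Star avoids every strict saddle. A ring at either tier can converge to one, and its worst-case depth grows as the logarithm of the dimension.
2. Ring-Star and Ring-Ring can converge to a maximum only through a discretization error, which vanishes as local steps are refined.
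3. Star-Ring can converge to the global maximizer however fine its local steps are, even when all groups have the same objective and the other three topologies avoid that point.

Random reshuffling does not remove the last effect. Alternating the direction of each ring does.

## 1 INTRODUCTION

In two-tier HFL, clients are organized into groups, and each tier combines updates in parallel or in sequence. This gives Star-Star, Star-Ring, Ring-Star and Ring-Ring, where the first word names the top tier. Zhou, Li & Lyu proved non-convex convergence bounds for all four. Their bounds favor rings over Star-Star, and favor groups that resemble the whole population. These bounds control the gradient norm, so they count convergence to a maximum as a success.

**Literature Review.** Earlier analyses of hierarchical and sequential training are also first-order (Wang et al., 2022; Li & Lyu, 2023). Gradient descent avoids strict saddles from almost every initial point (Lee et al., 2019), and Qiu et al. (2026) prove avoidance for random reshuffling in a stochastic-approximation framework. Second-order federated guarantees concern single-tier stars and use gradient noise or injected perturbations (Vlaski et al., 2020; Murata & Suzuki, 2022).

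The closest negative result is due to Ziyin et al. (2022), who show that constant-step SGD can converge to a local maximum. Their mechanism is one-dimensional. At small steps it comes from the inequality $(1-\eta b)(1+\eta b)<1$, and it accounts for the terms proportional to $1/K$ in Table 1. The other terms have a different origin and persist as $K\to\infty$. To our knowledge, no previous work gives such thresholds for these topologies.

Several ideas come from other fields. Periodic forcing can stabilize an unstable linear system, subject to a trace condition (Meerkov, 1980). Coupling oscillators of different frequencies can stabilize their unstable rest point (Mirollo & Strogatz, 1990), and our Star-Ring example is an analogue of this "amplitude death". The logarithm comes from the perturbation theorem and extremal matrix of Kahan (1975). Our positive definite factorization is a quantitative version of those of Ballantine (1968).

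**Research Question.** *How much negative curvature can each topology mistake for a minimum, and can a hierarchy of stars and rings fail where the star and the ring each succeed?*

**Analytical Challenges.**

- The Jacobian of a ring is not symmetric, so a direction that expands in one round need not be unstable.
- A direct expansion gives errors that depend on the smoothness constant. Sharp dependence on heterogeneity requires a change of coordinates at each ring tier.
- The extremal Jacobians have very sensitive eigenvalues, so the clients must realize them exactly.

**Contributions.** Theorem 1 proves the bounds in Table 1, and Theorem 2 gives matching examples. Corollary 2 separates Star-Ring from the other topologies. Theorem 3 treats shuffled and alternating orders.

Table 1: Curvature thresholds at shared stationary points. Stability forces $\lambda_{\min}(\nabla^2F)\gtrsim-\mathcal S\log(2d)$ and $\lambda_{\max}(\nabla^2F)\gtrsim-\mathcal M$. There are $G$ groups of $M$ clients, $P$ group rounds and $K$ local steps. The effective learning rate is $h=n\eta$, and $\alpha,\beta$ bound inter- and intra-group Hessian heterogeneity.

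| Topology | $n$ | Saddle scale $\mathcal S$ | Maximum scale $\mathcal M$ |
|---|---|---|---|
| Star-Star | $PK$ | $0$ | $0$ |
| Star-Ring | $PMK$ | $\dfrac{h\beta(\alpha+\beta)}{P}$ | $\dfrac{h\beta^2}{PMK}+\dfrac{h^3\beta^4}{P^2}$ |
| Ring-Star | $GPK$ | $h\Big(\alpha+\dfrac{h\beta^2}{GP}\Big)^2$ | $\dfrac{h\alpha^2}{GPK}$ |
| Ring-Ring | $GPMK$ | $h\Big(\alpha^2+\dfrac{\beta^2}{GP}\Big)$ | $\dfrac{h(\alpha^2+\beta^2)}{GPMK}$ |

## 2 CONVERGENCE THEORY

### 2.1 SETUP

Let $G,M\ge2$. Client $m$ of group $g$ holds $F_{g,m}:\mathbb R^d\to\mathbb R$. Put $F_g=\operatorname{avg}_mF_{g,m}$ and $F=\operatorname{avg}_gF_g$. We study the four full-participation algorithms of Zhou, Li & Lyu with exact gradients.

A client's map consists of $K$ gradient steps of size $\eta$. A star averages the maps of its members, and a ring composes them in index order. A group's map combines its clients in one of these ways and repeats the result $P$ times. The top tier combines the group maps into the round map $\Phi$, and $x^{(r+1)}=\Phi(x^{(r)})$. A round contains $n$ sequential steps, with $n$ as in Table 1.

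A fixed point is *stable* if the spectral radius of $\Phi'(x)$ is at most $1$. It is *attracting* if this radius is below $1$, in which case the iterates converge to it from a neighborhood.

### 2.2 ASSUMPTIONS

**Assumption 1** (Smoothness). *Each $F_{g,m}$ is $C^2$, with $\|\nabla^2F_{g,m}\|\le L$.*

**Assumption 2** (Hessian heterogeneity). *For some $\alpha,\beta\in[0,2L]$, we have $\|\nabla^2F_g-\nabla^2F\|\le\alpha$ and $\|\nabla^2F_{g,m}-\nabla^2F_g\|\le\beta$ for all $g,m$.*

Let $x_{g,p,m,k}$ be the points where gradients are evaluated in a round started at $x$. The *Hessian drift* is
$$\varepsilon(x)=\operatorname{avg}_{g,p,m,k}\|\nabla^2F_{g,m}(x_{g,p,m,k})-\nabla^2F_{g,m}(x)\|.$$
It vanishes for quadratic clients. It also vanishes at a *shared stationary point*, where all client gradients are zero. The origin of a matrix factorization problem is one example.

Throughout, $c$ and $C$ denote small and large positive universal constants, which may change between occurrences.

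### 2.3 CONVERGENCE ANALYSIS

All results assume $hL\le c$ and Assumptions 1 and 2.

**Theorem 1** (Curvature of stable points). *For each topology, every stable fixed point satisfies*
$$\lambda_{\min}(\nabla^2F(x))\ge-C\big(\mathcal S+\varepsilon(x)\big)\log(2d),\tag{1}$$
$$\lambda_{\max}(\nabla^2F(x))\ge-C\big(\mathcal M+\varepsilon(x)\big).\tag{2}$$

**Theorem 2** (Matching examples). *Let $G,M\ge3$, $d\ge2$ and $P,K\ge1$, and fix a topology containing a ring. In each case below, there are clients with bounded values and gradients for which $0$ is an attracting shared stationary point with the stated property.*

*(a) Suppose $\mathcal S>0$ and $h(\alpha+\beta)\log d\le1$. For Ring-Star, suppose also $\alpha\ge h\beta^2/(GP)$. Then $\lambda_{\min}(\nabla^2F(0))\le-c\,\mathcal S\log d$.*

*(b) Suppose $\mathcal M>0$ and $d$ is even. Then $0$ is the unique global maximizer of $F$, and $\nabla^2F(0)\preceq-c\mathcal MI$.*

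**Corollary 1** (Typical limits). *For almost every initial point, if the iterates converge, their limit $x$ satisfies (1) and (2). If client Hessians are $\rho$-Lipschitz, and the root-mean-square inter- and intra-group gradient deviations are at most $\delta$ and $\zeta$, then $\varepsilon(x)\le2\rho h(\delta+\zeta)$.*

**Corollary 2** (Separation). *Let $P=1$, $M\ge3$ and $MK\ge C/(hL)^2$. There are $L$-smooth clients on $\mathbb R^2$, with $F_g=F$ for every $g$, on which Star-Ring converges to the global maximizer from an open set. For the other three topologies, at any effective learning rate up to $h$, the initial points that converge to it form a null set.*

**Theorem 3** (Execution order in Star-Ring).

*(a) Let $M\ge3$ and $\beta>0$. Suppose each group independently draws a uniform client order in each global round. For every $K$ there is an instance on $\mathbb R^2$ with global maximizer $0$ and*
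$$\nabla^2F(0)=-c\,\frac{h^3\beta^4}{P^2M^4}\,I,$$
*such that $\Pr[x^{(r)}\to0]\to1$ as $x^{(0)}\to0$.*

*(b) Let $P$ be even, and suppose each group reverses its order after each group round. Every stable fixed point with $\varepsilon(x)=0$ satisfies*
$$\lambda_{\min}(\nabla^2F(x))\ge-C\Big(\eta L^2+\frac{h^2L^3}{P^2}\Big),\qquad\lambda_{\max}(\nabla^2F(x))\ge-C\eta(\alpha+\beta)^2.$$

### 2.4 KEY IMPLICATIONS

The following remarks concern points with $\varepsilon=0$.

**The Order of the Tiers Matters.** A ring multiplies symmetric matrices, which can produce a rotation. Rotation can stabilize a saddle by mixing its expanding and contracting directions. It preserves volume, so it cannot stabilize a maximum. An *average* of different rotations does shrink volume. Star-Ring is the only topology that averages after rotating, and the only one for which $\mathcal M$ stays positive as $K\to\infty$ at fixed $h$. For $P=1$, Star-Star and Ring-Ring are the flat star and the flat ring, so Corollary 2 answers the second part of our question.

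**Identical Groups Do Not Protect Star-Ring.** Both Star-Ring thresholds vanish when $\beta=0$, whatever the value of $\alpha$. Making groups alike improves first-order bounds, but it moves heterogeneity inside the groups, where it can create attracting maxima.

**Safe Learning Rates Depend on Dimension.** Take $\alpha=\beta=L$ and $\gamma\le cL$. With a top-tier ring, saddles of depth $\gamma$ first become able to attract at $h\asymp\gamma/(L^2\log d)$. This includes cyclic incremental gradient descent, which is Ring-Ring with $P=K=1$.

## 3 AN EXACTLY SOLVABLE INSTANCE

In place of simulations, we solve one instance in closed form. It proves Theorem 2(b) for Star-Ring, even with $G=2$.

**From Matrices to Objectives.** For symmetric $A$, set
$$f_A(x)=\frac{x^\top Ax}{2(1+\|x\|^2)}.$$
This function is linear in $A$, with $\nabla f_A(0)=0$ and $\nabla^2f_A(0)=A$. Its value, gradient and Hessian are bounded by $C\|A\|$ everywhere. All our examples take $F_{g,m}=f_{H_{g,m}}$. It therefore suffices to give matrices satisfying Assumptions 1 and 2 with a constant factor to spare. If their mean is $-\gamma I$ with $\gamma>0$, then $0$ is the unique global maximizer of $F$.

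**One Ring.** Let $d=2$, $M\ge3$, $b=c\beta$ and $0<\gamma\le cL$. Let $R$ be rotation by $\phi=\pi/M$, and put $\Theta_m=R^m\operatorname{diag}(1,-1)R^{-m}$. Then $\sum_{m=1}^M\Theta_m=0$. A *forward* group has client Hessians $-\gamma I+b\Theta_m$. Define
$$y=\frac{\eta b}{1+\eta\gamma},\quad\mu=(1+\eta\gamma)\sqrt{1-y^2},\quad s=K\operatorname{artanh}y,\quad D=\operatorname{diag}(e^{-s},e^s).$$
Client $m$ has Jacobian $B_m=\mu^KR^mDR^{-m}$. Since $R^M=-I$, the product telescopes:
$$W=B_M\cdots B_1=-\mu^{MK}(DR^{-1})^M.$$

Because $Ms\asymp hb/P$ is small, $\cosh s\cos\phi\le e^{(s^2-\phi^2)/2}<1$. Hence $DR^{-1}$ has eigenvalues $e^{\pm i\psi}$, where $\cos\psi=\cosh s\cos\phi$ and $0<\psi<\phi$. As $\cos\phi\ge1/2$,
$$\phi(\phi-\psi)\asymp\cos\psi-\cos\phi\asymp s^2.$$
Thus $W$ has eigenvalues $\mu^{MK}e^{\pm i\theta}$, with
$$\theta=M(\phi-\psi)\asymp(Ms)^2\asymp(hb/P)^2.$$

**Averaging Opposite Rings.** A *backward* group has Hessians $-\gamma I-b\Theta_{M+1-m}$. For even $M$, these are the same clients visited in the opposite direction. The group's ring Jacobian is $\operatorname{adj}(B_1)\cdots\operatorname{adj}(B_M)=\operatorname{adj}W$, and
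$$W^P+\operatorname{adj}(W^P)=(\operatorname{tr}W^P)I=2\mu^n\cos(P\theta)I.$$

Take $q=\lfloor G/2\rfloor$ groups of each kind. If one group remains, give all its clients Hessian $-\gamma I$. Every group has objective $F=f_{-\gamma I}$, and
$$\Phi'(0)=(1+\eta\gamma)^n\Big[1-\frac{2q}G+\frac{2q}G(1-y^2)^{n/2}\cos(P\theta)\Big]I.\tag{3}$$
The scalar in (3) is positive and at most
$$e^{h\gamma}\big(1-c\,h\eta b^2-c\,h^4b^4/P^2\big).$$
It is below $1$ when $\gamma$ is a small constant multiple of $\mathcal M$. Direct sums give every even dimension.

## 4 CONCLUSION

Topology determines which stationary points HFL can select. At shared stationary points, Star-Star rejects all negative curvature, and rings admit saddles whose depth grows with $\log d$. Only Star-Ring admits maxima beyond discretization error.

These are worst-case results for exact gradients. The high-dimensional examples may have very small basins. We have not shown that the drift term $\varepsilon$ is sharp, or that $\mathcal S$ is sharp outside the range of Theorem 2(a).

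## REFERENCES

- C. S. Ballantine. Products of positive definite matrices III. *J. Algebra*, 1968.
- W. Kahan. Spectra of nearly Hermitian matrices. *Proc. AMS*, 1975.
- J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.*, 2019.
- Y. Li, X. Lyu. Convergence analysis of sequential federated learning on heterogeneous data. *NeurIPS*, 2023.
- S. M. Meerkov. Principle of vibrational control: theory and applications. *IEEE Trans. Automat. Control*, 1980.
- R. Mirollo, S. Strogatz. Amplitude death in an array of limit-cycle oscillators. *J. Stat. Phys.*, 1990.
- T. Murata, T. Suzuki. Escaping saddle points with bias-variance reduced local perturbed SGD for communication efficient nonconvex distributed learning. arXiv:2202.06083, 2022.
- J. Qiu, B. Ma, A. Milzarek, J. Zhang. Stochastic saddle avoidance beyond unit excitation and smoothness. arXiv:2608.03001, 2026.
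- S. Vlaski, E. Rizk, A. H. Sayed. Second-order guarantees in federated learning. arXiv:2012.01474, 2020.
- J. Wang, S. Wang, R.-R. Chen, M. Ji. Demystifying why local aggregation helps. *AAAI*, 2022.
- Z. Zhou, Y. Li, X. Lyu. Unified analyses for hierarchical federated learning: topology selection under data heterogeneity.
- L. Ziyin, B. Li, J. Simon, M. Ueda. SGD with a constant large learning rate can converge to local maxima. *ICLR*, 2022.

# Appendix

## A NOTATIONS AND AUXILIARY LEMMAS

Matrix norms are spectral, and $O(r)$ denotes a quantity of norm at most $Cr$. We write
$$\operatorname{Sym}A=\tfrac12(A+A^\top),\qquad\tau(A)=\tfrac1d\operatorname{tr}A,\qquad\operatorname{ld}A=\tfrac1d\log|\det A|.$$
The relation $A\sim B$ means $A=TBT^{-1}$ with $T,T^{-1}=O(1)$.

We use three elementary estimates. First, suppose $\sum_j\|Y_j-I\|=O(1)$. Perturbing the factors of $Y_k\cdots Y_1$ by total norm $u=O(1)$ changes the product by $O(u)$, and the terms of degree at least two in the perturbations sum to $O(u^2)$. Next, if $Z-I$, $U$ and $E$ are real with norms at most $1/4$, then
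$$(I+U)Z(I+U)^{-1}=Z+[U,Z]+O(\|U\|^2),\tag{4}$$
$$\operatorname{ld}(Z+E)=\operatorname{ld}Z+\tau(Z^{-1}E)+O(\|E\|^2).\tag{5}$$

**Lemma 1.** *For symmetric $X_i\succ0$ and an integer $k\ge1$, each ordered eigenvalue satisfies $\lambda_j(\operatorname{avg}X_i^k)\ge\lambda_j(\operatorname{avg}X_i)^k$.*

*Proof.* For unit $v$, two applications of Jensen's inequality give $\operatorname{avg}v^\top X_i^kv\ge(\operatorname{avg}v^\top X_iv)^k$. Apply the Courant–Fischer theorem. ∎

**Lemma 2** (after Kahan). *If $S$ is symmetric and $S+E$ has spectral radius at most $1$, then $\lambda_{\max}(S)\le1+(1+2\lceil\log_2d\rceil)\|E\|$.*

*Proof.* In a Schur basis, $S+E$ is a diagonal contraction plus a strictly upper triangular matrix $N$. This $N$ is the strictly upper part of $E-E^*$. Splitting the indices in half writes $N$ as one submatrix of $E-E^*$ plus a direct sum of two smaller triangular parts. By induction, $\|N\|\le\lceil\log_2d\rceil\|E-E^*\|$. The triangle inequality finishes the proof. ∎

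**Lemma 3** (A ring is nearly similar to a power of its mean). *Let real matrices $Y_1,\dots,Y_k$ have mean $Y$, with $\|Y_j-I\|\le c/k$ and $\|Y_j-Y\|\le u/k$. Then, for some $U=O(u)$ with $\|U\|\le1/4$,*
$$Y_k\cdots Y_1=(I+U)\big(Y^k+O(u^2)\big)(I+U)^{-1}.$$

*Proof.* We may assume $u\le2c$. Put $\Delta_j=(Y_j-Y)Y^{-1}$, so $\sum_j\Delta_j=0$. Define the linear maps $\mathcal A(Z)=YZY^{-1}$ and $\mathcal B_i=\sum_{l=0}^{i-1}\mathcal A^l$. Expanding the product gives
$$Y_k\cdots Y_1=Y^k+\Big(\sum_j\mathcal A^{k-j}\Delta_j\Big)Y^k+O(u^2).$$
For $i\le k$ we have $\|\mathcal A^i-\mathrm{id}\|\le1/2$. Hence $\|\mathcal B_i\|\le3k/2$ and $\|\mathcal B_k^{-1}\|\le2/k$. Set $U=-\mathcal B_k^{-1}\sum_j\mathcal B_{k-j}\Delta_j=O(u)$. Then
$$(\mathrm{id}-\mathcal A^k)U=\sum_j(\mathcal A^{k-j}-\mathrm{id})\Delta_j=\sum_j\mathcal A^{k-j}\Delta_j.$$
The linear term in the expansion is therefore $[U,Y^k]$. Apply (4). ∎

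## B PROOF OF THEOREM 1

### B.1 REDUCTION TO FROZEN HESSIANS

Let $H_{g,m},H_g,H$ be the Hessians at $x$, and put
$$X_g=I-\eta H_g,\quad B_{g,m}=(I-\eta H_{g,m})^K,\quad A_g=\operatorname{avg}_mB_{g,m},\quad W_g=B_{g,M}\cdots B_{g,1}.$$
With all Hessians frozen at $x$, the Jacobians $J$ of the four topologies, in the order of Table 1, are
$$\operatorname{avg}_gA_g^P,\qquad\operatorname{avg}_gW_g^P,\qquad A_G^P\cdots A_1^P,\qquad W_G^P\cdots W_1^P.$$
By the chain rule, $\Phi'(x)$ is an average of products of $n$ step Jacobians. Each local step occurs in a fraction $n/(GPMK)$ of these products. Hence $\Phi'(x)=J+O(h\varepsilon)$.

For (1), let $\gamma=-\lambda_{\min}(H)>0$. By Lemma 2 it suffices to find a symmetric $S$ with
$$J\sim S+O(h\mathcal S),\qquad\lambda_{\max}(S)\ge1+h\gamma.\tag{6}$$

For (2), let $\gamma'=-\lambda_{\max}(H)>0$. Stability gives $\tau(\Phi'(x))\le1$ and $\operatorname{ld}\Phi'(x)\le0$. By (5), it suffices to show
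$$\max\{\tau(J)-1,\ \operatorname{ld}J\}\ge h\gamma'/2-Ch\mathcal M.\tag{7}$$

### B.2 THE STAR-STAR CASE

Here $J$ is symmetric. Two applications of Lemma 1 give $\lambda_j(J)\ge\lambda_j(I-\eta H)^n$ for every $j$. This proves (6) and (7).

### B.3 THE STAR-RING CASE

**Saddles.** Put $t=\eta MK$ and $Z_g=X_g^{PMK}$. Apply Lemma 3 to the $MK$ steps of $W_g$, with $u=t\beta$, and take the $P$th power:
$$W_g^P=(I+U_g)(Z_g+E_g)(I+U_g)^{-1},\quad U_g=O(t\beta),\quad E_g=O(Pt^2\beta^2).\tag{8}$$
Let bars denote averages over $g$. Since $Z_g-\bar Z=O(Pt\alpha)$,
$$\operatorname{avg}_g[U_g,Z_g]=[\bar U,\bar Z]+O(Pt^2\alpha\beta).$$
Using (4), first for each $U_g$ and then for $\bar U$, we obtain
$$\operatorname{avg}_gW_g^P\sim\bar Z+O\big(Pt^2\beta(\alpha+\beta)\big).\tag{9}$$
Lemma 1 gives $\lambda_{\max}(\bar Z)\ge(1+\eta\gamma)^{PMK}$. As $Pt=h$, this proves (6).

**Maxima.** Put $\omega=h^2\beta^2/P$ and $\sigma_g^2=\tau(H_g^2)$. We compute $\operatorname{ld}W_g^P-\operatorname{ld}Z_g$ in two ways. Applying (5) to each step gives $O(h\eta\beta^2)$, because the linear terms cancel over $m$. Applying it to (8) gives $\tau(Z_g^{-1}E_g)+O(\omega^2)$. Also, by Cauchy–Schwarz, $\tau((I-Z_g^{-1})E_g)=O(h\sigma_g\omega)$. Therefore
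$$\tau(E_g)=O(h\eta\beta^2+\omega^2+h\sigma_g\omega).$$
Since $n\ge2$, Taylor's theorem applied to each eigenvalue gives
$$\tau(Z_g)\ge1-h\tau(H_g)+h^2\sigma_g^2/8.$$
The last term absorbs $O(h\sigma_g\omega)$ at a cost of $O(\omega^2)$. So
$$\tau(W_g^P)\ge1-h\tau(H_g)-C(h\eta\beta^2+\omega^2).$$
Averaging over $g$ proves (7), since $h\eta\beta^2+\omega^2=h\mathcal M$.

### B.4 THE RING-STAR CASE

Put $t=\eta K=h/(GP)$. The linear terms cancel in the average defining $A_g$, so $A_g=X_g^K+O(t^2\beta^2)$. The matrices $A_g^P$ thus differ from their mean by $O(Pt(\alpha+t\beta^2))$. Lemma 3 gives
$$J\sim(\operatorname{avg}_gA_g^P)^G+O\big(h^2(\alpha+t\beta^2)^2\big).$$
With Lemma 1, this proves (6).

Lemma 1 also gives $\operatorname{ld}A_g\ge K\operatorname{ld}X_g$. By (5),
$$\operatorname{ld}J\ge n\operatorname{avg}_g\operatorname{ld}X_g\ge n\log(1+\eta\gamma')-Ch\eta\alpha^2,$$
which proves (7).

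### B.5 THE RING-RING CASE

Equations (8) and (9) hold with $t=\eta MK=h/(GP)$. Since $[U_g,Z_g]=[U_g,Z_g-I]=O(Pt^2L\beta)$, the matrices $W_g^P$ differ from their mean by $O(Pt(\alpha+tL\beta))$. Lemma 3 and (9) give
$$J\sim\bar Z^G+O\big(ht\beta(\alpha+\beta)+h^2(\alpha+tL\beta)^2\big).$$
As $t\le h$ and $hL\le1$, the error is $O(h^2\alpha^2+ht\beta^2)$. This proves (6). Finally, (5) gives
$$\operatorname{ld}J=n\operatorname{avg}_{g,m}\operatorname{ld}(I-\eta H_{g,m})\ge h\gamma'/2-Ch\eta(\alpha+\beta)^2,\tag{10}$$
which proves (7). ∎

## C PROOF OF THEOREM 2

### C.1 PRESCRIBING A JACOBIAN

Let $B$ be symmetric positive definite with $\|\log B\|\le1$. A block of $r$ consecutive steps with Hessian $A=(I-B^{1/r})/\eta$ has Jacobian exactly $B$. Moreover,
$$\|A\|\le\frac{2\|\log B\|}{r\eta},\qquad A\preceq-\frac{\log B}{r\eta}.\tag{11}$$
So a ring built from blocks $B_i$, with step sizes summing to $t$, has mean Hessian $\preceq-t^{-1}\sum_i\log B_i$.

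Our target uses Kahan's matrix: $N_{ij}=1/(j-i)$ for $j>i$, and $N_{ij}=0$ otherwise. Hilbert's inequality states that $\|N-N^\top\|\le\pi$. Since $\operatorname{Sym}N$ has nonnegative entries, its norm $\ell$ is an eigenvalue with a nonnegative eigenvector. Testing on the all-ones vector gives
$$\ell\ge\sum_{k=2}^d\frac1k\ge\tfrac12\max\{1,\log d\}.$$
In particular, $N=O(\ell)$.

**Lemma 4.** *For $0<s\le c$, there are symmetric positive definite $B_1,B_2,B_3=I+O(s)$ such that $B_3B_2B_1$ has spectral radius below $1$ and*
$$\lambda_{\max}\Big(\sum_i\log B_i\Big)\ge\tfrac14\min\{s,s^2\ell\}.$$

*Proof.* Put $\kappa=\min\{s^2,s/\ell\}$. Split $Z=I+\kappa N$ into its symmetric part $\Sigma=I+O(s)$ and skew part $\Omega=O(s^2)$. In some orthonormal basis, $\Sigma^{-1/2}\Omega\Sigma^{-1/2}$ is a direct sum of blocks $\begin{pmatrix}0&\omega\\-\omega&0\end{pmatrix}$ with $0\le\omega=O(s^2)$, and possibly one scalar zero.

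On each block, choose $a=O(s)$ with $2a^2=\omega\sqrt{1-4a^2}$, and set
$$B_2=\begin{pmatrix}1+a&a\\a&1-a\end{pmatrix},\quad B_3=\begin{pmatrix}1+a&-a\\-a&1-a\end{pmatrix},\quad\text{so that}\quad B_3B_2=\begin{pmatrix}1+2a&2a^2\\-2a^2&1-2a\end{pmatrix}.$$
On the scalar block, set $B_2=B_3=1$.

The matrix $\Gamma=(\operatorname{Sym}(B_3B_2))^{-1/2}\Sigma^{1/2}=I+O(s)$ satisfies $\Gamma^\top B_3B_2\Gamma=Z$. With $B_1=\Gamma\Gamma^\top$, we get
$$B_3B_2B_1=\Gamma^{-\top}Z\Gamma^\top.$$
All eigenvalues of this product equal $1$, and its logarithm is $\kappa N+O(s\kappa\ell)$.

By the Baker–Campbell–Hausdorff (BCH) formula, that logarithm also equals $\sum_i\log B_i$, plus commutators of symmetric matrices, plus $O(s^3)$. The commutators are skew, and $s^2\le2\kappa\ell$. Taking symmetric parts gives
$$\sum_i\log B_i=\kappa\operatorname{Sym}N+O(s\kappa\ell).$$
The top eigenvalue is at least $\kappa\ell/2$. Replace $B_1$ by $e^{-\kappa\ell/4}B_1$. ∎

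### C.2 PART (a): HETEROGENEITY AT ONE TIER

For a top-tier ring, divide the groups into three consecutive blocks, each with at least $G/5$ groups. Give all clients in block $i$ the Hessian that realizes $B_i$, with $s=ch\alpha$. By (11), the assumptions hold, $0$ is attracting, and
$$\lambda_{\min}(H)\le-c\min\{\alpha,h\alpha^2\log d\}.$$

For a lower-tier ring, divide the clients of a group in the same way and make all groups identical. Take $t=\eta MK$ and $s=ct\beta$. The round Jacobian is a power of $B_3B_2B_1$, and
$$\lambda_{\min}(H)\le-c\min\{\beta,t\beta^2\log d\}.$$

Under the hypotheses of (a), each minimum equals its second term. This settles Ring-Star, Ring-Ring (using the deeper example), and Star-Ring with $\alpha\le\beta$.

### C.3 PART (a): STAR-RING WITH $\alpha>\beta$

Reversing the coordinates conjugates $N$ to $N^\top$. In an orthonormal basis of vectors that are even or odd under this reversal,
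$$N=\begin{pmatrix}N_1&N_3\\-N_3^\top&N_2\end{pmatrix},$$
where $N_1,N_2$ are symmetric with norms at most $\ell$, and $\|N_3\|\le\pi/2$. Symmetrizing the nonnegative eigenvector gives an even unit vector $v$ with $N_1v=\ell v$.

Put
$$\nu=c_1h\alpha,\qquad u=c_1h\beta/P\le\nu/P,\qquad\kappa=\nu\min\{u,1/(10\ell)\},$$
with $c_1$ a small constant. Let $Z_i=I+\kappa N_i$ and $q=\lfloor G/2\rfloor$. Assign each of the following targets to $q$ groups:
$$\begin{pmatrix}Z_1&\frac Gq\kappa N_3\\0&Z_2+\nu I\end{pmatrix},\qquad\begin{pmatrix}Z_1&0\\-\frac Gq\kappa N_3^\top&Z_2-\nu I\end{pmatrix}.$$
Assign $\operatorname{diag}(Z_1,Z_2)$ to any remaining group. The targets average to $I+\kappa N$.

Since $\kappa\ell\le\nu/10$, the maps $\Xi\mapsto\Xi(Z_2\pm\nu I)-Z_1\Xi$ have inverses of norm $O(1/\nu)$. So each target equals $TDT^{-1}$, where $D$ is its block diagonal part and $T=I+O(u)$ is block unitriangular.

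Divide each group's clients into two consecutive blocks, with fractions $w_1,w_2\ge1/3$. Use Section C.1 to realize the positive definite matrices
$$B_1=T^{-\top}D^{w_1/P}T^{-1},\qquad B_2=TD^{w_2/P}T^\top.$$
Then $(B_2B_1)^P$ is exactly the target.

Their logarithms are $V_i=(w_i/P)\log D+O(u)$, with $\log D=O(\nu)$. The client Hessians therefore have norm $O(\nu/h)=O(c_1\alpha)$, and within a group they differ by $O(uP/h)=O(c_1\beta)$. So the assumptions hold.

We have $V_i=O(\nu/P)$ and $[V_1,V_2]=O(u\nu/P)$. Every higher BCH term is an iterated commutator containing $[V_1,V_2]$. Hence
$$v^\top(V_1+V_2)v=\frac{\log(1+\kappa\ell)}P+O\Big(\frac{u\nu^2}{P^2}\Big)\ge\frac{\kappa\ell}{2P},$$
where the inequality uses $\kappa\ell\ge u\nu/2$.

Finally, replace every $D$ by $e^{-\kappa\ell/4}D$, which preserves the norm estimates. The round Jacobian becomes $e^{-\kappa\ell/4}(I+\kappa N)$, so $0$ is attracting. By (11),
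$$v^\top Hv\le-\frac{\kappa\ell}{4h}\le-c\,\frac{h\alpha\beta}P\log d.$$

### C.4 PART (b)

Section 3 covers Star-Ring. For a top-tier ring, we use the scalar mechanism of Ziyin et al. Let $b=c\alpha$ and $q=\lfloor G/2\rfloor$. Give the clients of $q$ groups the Hessian $(-\gamma+b)I$, those of $q$ groups $(-\gamma-b)I$, and any others $-\gamma I$. With $y=\eta b/(1+\eta\gamma)$,
$$\Phi'(0)=(1+\eta\gamma)^n(1-y^2)^{qn/G}I.$$
This is a contraction for $\gamma=c\eta\alpha^2$. For Ring-Ring, assigning the signs to clients within each group instead gives $\gamma=c\eta\beta^2$. Take the deeper example. ∎

## D PROOFS OF THE COROLLARIES

**Corollary 1.** Lee et al. (2019, Theorem 2) prove the following. For a $C^1$ map with everywhere invertible derivative, the initial points converging to a fixed point whose Jacobian has spectral radius above $1$ form a null set. This applies because $\|\Phi'-I\|\le e^{hL}-1<1$. Theorem 1 gives the first claim.

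For the second, let $\mathcal D=\operatorname{avg}\|x_{g,p,m,k}-x\|$. Each local gradient enters the displacements $x_{g,p,m,k}-x$ with coefficients whose magnitudes sum to at most $h$. Hence
$$\mathcal D\le h\big(\|\nabla F(x)\|+\delta+\zeta+L\mathcal D\big).$$
At a fixed point the local gradients sum to zero, so $\|\nabla F(x)\|\le L\mathcal D$. Thus $\mathcal D\le2h(\delta+\zeta)$, and $\varepsilon\le\rho\mathcal D$. ∎

**Corollary 2.** Use Section 3 with $\alpha=0$ and $\beta=L$, so that $\gamma\ge ch^3L^4$. At effective learning rates up to $h$, the other topologies have $\mathcal M\le hL^2/(MK)$. When $MK\ge C/(hL)^2$, (2) shows that $0$ is not stable for them. Apply the theorem of Lee et al. ∎

## E PROOF OF THEOREM 3

### E.1 RANDOM ORDER

Give every group the three forward clients from the case $M=3$ of Section 3. Add $M-3$ clients with Hessian $-\gamma I$, whose Jacobians are scalar. Now $s\asymp hb/(PM)$ and $\theta\asymp s^2$.

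Put $\mathcal I=(\cos\psi\,I-DR^{-1})/\sin\psi$. This matrix is traceless and satisfies $\mathcal I^2=-I$. It is orthogonal at $s=0$, so $\|\mathcal I\|^2\le3/2$ for small $s$. Also,
$$-(DR^{-1})^3=\cos\theta\,I+\sin\theta\,\mathcal I.$$

The dihedral group generated by $R$ and $\operatorname{diag}(1,-1)$ induces every permutation of $\Theta_1,\Theta_2,\Theta_3$ by conjugation. The round Jacobian is therefore distributed as
$$J=\mu_0\big(\cos(P\theta)I+\sin(P\theta)\operatorname{avg}_gQ_g\mathcal IQ_g^\top\big),\qquad0<\mu_0\le e^{h\gamma},$$
where the $Q_g$ are independent and uniform in that group. The matrix $\mathbb E[Q_g\mathcal IQ_g^\top]$ commutes with both generators, so it is scalar. It is traceless, so it is zero. Since $G\ge2$,
$$\mathbb E\|Jx\|^2\le e^{2h\gamma}\big(1-\tfrac14\sin^2(P\theta)\big)\|x\|^2.$$
The factor is below $1$ for $\gamma=ch^3\beta^4/(P^2M^4)$.

There are finitely many round maps. So for some $\lambda\in(0,1)$ and $r_0>0$, we have $\mathbb E\|\Phi(x)\|^2\le\lambda\|x\|^2$ whenever $\|x\|\le r_0$. Stopped on leaving this ball, $\lambda^{-r}\|x^{(r)}\|^2$ is a nonnegative supermartingale. The exit probability is at most $\|x^{(0)}\|^2/r_0^2$, and on the event of no exit, $x^{(r)}\to0$ almost surely.

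### E.2 ALTERNATING ORDER

Reversing a ring transposes its Jacobian, so $J=\operatorname{avg}_g(W_g^\top W_g)^{P/2}$. By Lemma 1, stability implies $\operatorname{avg}_gW_g^\top W_g\preceq I$.

Write $W_g^\top W_g$ as a palindromic product of $2MK$ factors $I-\eta A_i$, and let $t=h/P$. Its quadratic term is symmetric, so it equals
$$\frac{\eta^2}2\Big[\Big(\sum_iA_i\Big)^2-\sum_iA_i^2\Big]\succeq-t\eta L^2I.$$
It follows that
$$I\succeq I-2tH-(t\eta L^2+Ct^3L^3)I,$$
which is the first bound. For the second, the AM–GM inequality gives
$$0\ge\log\tau(J)\ge n\operatorname{avg}_{g,m}\operatorname{ld}(I-\eta H_{g,m}).$$
The inequality in (10) completes the proof. ∎
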